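\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\def\heta{\widehat{\eta}}
\def\hxi{\widehat{\xi}}
\def\CMSE{{\rm CMSE}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}}

\begin{document}
\begin{frontmatter}

\title{A Simple Derivation of Conditional Prediction Errors in Mixed Models for Small Area Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy of an empirical Bayes estimate for a small area can be measured by its mean squared error given the data of that area.
For mixed models built on natural exponential families with quadratic variance functions, Sugasawa and Kubokawa obtained a second-order approximation of this quantity and a second-order unbiased estimator of it.
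This paper gives a short proof of both results.
The estimating equations are written as a weighted regression of $(y_j,y_j^2)$ on its mean, and the derivatives of the weights drop out of the bias because least squares residuals are uncorrelated with the least squares estimator.
The proof bounds the remainders in expectation, with order $m^{-3/2}$ for $m$ areas in the normal, Poisson and binomial cases.
It also puts the bias correction in a form that needs no numerical differentiation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Empirical Bayes (EB) estimators stabilize small area estimates by pooling information across areas, and their accuracy is usually reported through the mean squared error (MSE).
With count data, the accuracy depends strongly on what was observed in the area itself.
For this reason Booth and Hobert (1998) proposed the conditional MSE (CMSE) given the data of the area.
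Its estimation was studied by Lohr and Rao (2009) with the jackknife, and by Datta, Kubokawa, Molina and Rao (2011) in the Fay-Herriot model.

Sugasawa and Kubokawa (2016), referred to below as SK, treated mixed models built on natural exponential families with quadratic variance functions (NEF-QVF).
Their main results, Theorems 3.1 and 3.2 there, approximate the CMSE and estimate it with error and bias $o_p(m^{-1})$, where $m$ is the number of areas.
The difficult step is to find the conditional moments of the parameter estimator.
SK start from a stochastic expansion of Ghosh and Maiti (2004), expand the inverse of a random Jacobian, and evaluate two bias vectors by Kronecker product calculations.
These vectors contain derivatives of weight matrices, which are computed numerically.

A further issue is that remainders which are small in probability need not be small in expectation.
Such remainders have been controlled in related problems by Jiang, Lahiri and Wan (2002) and Das, Jiang and Rao (2004), at the cost of long arguments.
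The MSE approximation in the latter paper requires moments of the score of order above eight.

In this paper, we obtain both theorems of SK from one formula for the conditional mean of a smooth function of the estimator.
Its proof consists of a Taylor expansion valid for every sample and a one-line orthogonality relation.
No random matrix is inverted, neither bias vector is calculated, and no earlier expansion or consistency theorem is used.
Any moment of the estimating function of order above two suffices, and in these models such a moment exists whenever the estimating equations are defined.
Thus every NEF-QVF is covered.
We make explicit the conditions on the design and the choice of root, which SK leave implicit.

The ingredients are classical.
Quadratic estimating equations can be viewed as quasi-score equations (McCullagh, 1983) for the observations and their squares; see Crowder (1987) and Prentice and Zhao (1991).
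Locating a root by Brouwer's theorem goes back to Aitchison and Silvey (1958).
The unconditional part of our bias formula has the form known from nonlinear regression (Box, 1971) and generalized linear models (Cordeiro and McCullagh, 1991), and a related cancellation appears for restricted likelihood weights in Kubokawa, Sugasawa, Tamae and Chaudhuri (2021).
Our contribution is to combine these ideas into a short and complete proof for the conditional problem.

Section \ref{sec:gen} treats general mixed models.
The general approximation in Theorem 2.1 of SK is false as stated, and we give a corrected version.
Section \ref{sec:nef} contains the main theorems and uses only the identity (\ref{dec}) from Section \ref{sec:gen}.
Section \ref{sec:con} concludes, and the key lemma is proved in the Appendix.

\section{Conditional MSE in General Mixed Models}
\label{sec:gen}

Suppose that $(y_j,\theta_j)$, $j=1,\ldots,m$, are independent pairs whose laws depend on a parameter vector $\eta$ of fixed dimension, and that only the $y_j$'s are observed.
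For a target $\xi_i=\xi_i(\theta_i,\eta)$, put
$$
\hxi_i(\eta)=E[\xi_i|y_i],\qquad T_{1i}(\eta)=\Var(\xi_i|y_i),
$$
where the dependence on $y_i$ is suppressed.
An estimator $\heta$ gives the EB estimator $\hxi_i(\heta)$, with $\CMSE_i=E[\{\hxi_i(\heta)-\xi_i\}^2|y_i]$.
By independence, $\hxi_i(\eta)$ and $T_{1i}(\eta)$ are also the mean and variance of $\xi_i$ given all the data. Hence
\begin{equation}
\CMSE_i=T_{1i}(\eta)+E\bigl[\{\hxi_i(\heta)-\hxi_i(\eta)\}^2\big|y_i\bigr].
\label{dec}
\end{equation}
In this section we fix $i$ and write $d=\heta-\eta$.
Throughout, $\nabla$ denotes differentiation in the parameter.

\begin{as}\label{as:gen}
{\rm (i)} $E[|d|^2|y_i]=O_p(m^{-1})$, and $E[|d|^2 1(|d|>\delta)|y_i]=o_p(m^{-1})$ for every $\delta>0$.
{\rm (ii)} For each $y_i$, the function $\hxi_i(\cdot)$ is differentiable at $\eta$ and grows at most linearly.
\end{as}

\begin{thm}\label{thm:gen}
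If Assumption \ref{as:gen} holds, then
\begin{equation}
\CMSE_i=T_{1i}(\eta)+E\bigl[\{d^t\nabla\hxi_i(\eta)\}^2\big|y_i\bigr]+o_p(m^{-1}).
\label{gen}
\end{equation}
\end{thm}

\noindent{\it Proof.}
Let $\omega(\delta)$ be the supremum over $0<|a|\le\delta$ of
$$
|a|^{-2}\bigl|\{\hxi_i(\eta+a)-\hxi_i(\eta)\}^2-\{a^t\nabla\hxi_i(\eta)\}^2\bigr|.
$$
By (ii), $\omega(\infty)<\infty$ and $\omega(\delta)\to0$ as $\delta\to0$.
By (\ref{dec}), the error in (\ref{gen}) is at most
$\omega(\delta)E[|d|^2|y_i]+\omega(\infty)E[|d|^21(|d|>\delta)|y_i]$.
Multiply by $m$, let $m\to\infty$, and then let $\delta\to0$.
\hfill$\Box$

\medskip
SK assert (\ref{gen}) without the tail and growth conditions, but some such condition is needed.
Let $\theta_j\sim N(\eta,1)$, $y_j|\theta_j\sim N(\theta_j,1)$ and $\xi_i=\sin\theta_i$, so that $\hxi_i(\eta)=e^{-1/4}\sin\{(y_i+\eta)/2\}$.
Choose $k_m$ so that $B=\{y_1-y_2>k_m\}$ has probability $1/m$.
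The estimators $\bar y$ and $\bar y+4\pi1_B$ are both $\sqrt m$-consistent with conditional bias and variance $O_p(m^{-1})$, and they satisfy Assumption 2.1 of SK.
They give the same predictor, and hence the same CMSE.
For $i\ge3$, however, $B$ is independent of $(\bar y,y_i)$, so their second terms in (\ref{gen}) differ by $16\pi^2(\nabla\hxi_i)^2/m+O_p(m^{-2})$.
Thus (\ref{gen}) cannot hold for both.

The same proof justifies the second-order Taylor expansion of $E[T_{1i}(\heta)|y_i]$ if $T_{1i}$ is twice differentiable at $\eta$ and grows at most quadratically.
The analytical and bootstrap estimators in Theorems 2.2 and 2.3 of SK then have the form $T_{1i}(\heta)+c_m(\heta)$ with $c_m(\eta)=\CMSE_i-E[T_{1i}(\heta)|y_i]+o_p(m^{-1})$.
By bounded convergence, they are second-order unbiased if, for each $y_i$, the functions $mc_m$ are uniformly bounded and equicontinuous at $\eta$.
None of the conditions of this section is assumed in what follows.

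\section{Applications to NEF-QVF}
\label{sec:nef}

\subsection{The model and the empirical Bayes estimator}

Let $y_j$ given $\theta_j$ have density or mass function $\exp[n_j\{\theta_jy_j-\psi(\theta_j)\}+c(y_j,n_j)]$, and let $\theta_j$ have density proportional to $\exp[\nu\{m_j\theta_j-\psi(\theta_j)\}]$.
Here $n_j$ is known, $m_j=\psi'(x_j^t\beta)$ and $\eta=(\beta^t,\nu)^t$.
The target is $\xi_j=\psi'(\theta_j)$, and $\psi''(\theta_j)=Q(\xi_j)$ for a known function $Q(x)=v_0+v_1x+v_2x^2$.
The standard moment formulas (Morris, 1982, 1983) give
\begin{equation}
\hxi_i(\eta)=\frac{n_iy_i+\nu m_i}{n_i+\nu},\qquad
T_{1i}(\eta)=\frac{Q(\hxi_i(\eta))}{n_i+\nu-v_2},
\label{post}
\end{equation}
as well as $E[y_j]=m_j$ and $\Var(y_j)=\phi_jQ(m_j)$, where $\phi_j=(1+\nu/n_j)/(\nu-v_2)$.

Following Ghosh and Maiti (2004), SK estimate $\eta$ from the equations of Godambe and Thompson (1989),
$$
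s(\eta)=\sum_{j=1}^mD_j^t\Sigma_j^{-1}g_j=0,\qquad
g_j=\begin{pmatrix}y_j-m_j\\ (y_j-m_j)^2-\phi_jQ(m_j)\end{pmatrix},
$$
where $\Sigma_j=\Cov(g_j)$ and $D_j$ is the Jacobian of $(m_j,\phi_jQ(m_j))^t$ with respect to $\eta$.
Put $U=\sum_jD_j^t\Sigma_j^{-1}D_j$.

Our first step is to separate the data from the parameter.
Let $z_j=(y_j,y_j^2)^t$ have mean $\tau_j(\eta)$ and covariance matrix $V_j(\eta)$, and let $J_j$ be the Jacobian of $\tau_j$.
Since $\tau_j=(m_j,\,m_j^2+\phi_jQ(m_j))^t$, we have
$$
g_j=L_j(z_j-\tau_j),\quad D_j=L_jJ_j,\quad \Sigma_j=L_jV_jL_j^t,
\qquad L_j=\begin{pmatrix}1&0\\-2m_j&1\end{pmatrix}.
$$
With the weights $W_j=J_j^tV_j^{-1}$, it follows that
\begin{equation}
s(\eta)=\sum_jW_j(\eta)\{z_j-\tau_j(\eta)\},\qquad U=\sum_jW_jJ_j.
\label{reg}
\end{equation}

\begin{as}\label{as:nef}
{\rm (i)} $x_j$, $n_j$ and $1/n_j$ are bounded.
The numbers $1+v_2/n_j$ and the smallest eigenvalue of $m^{-1}\sum_jx_jx_j^t$ are bounded below by a positive constant.
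{\rm (ii)} The true $\eta$ is interior to a fixed compact set $K$, on which $\nu>\max(0,3v_2)$ and the $x_j^t\beta$ stay in a compact subset of the natural parameter space.
\end{as}

The two conditions involving $v_2$ are needed just to define $s$.
The inequality $\nu>3v_2$ says that $\Sigma_j$ is finite, and the condition on $1+v_2/n_j$ excludes only Bernoulli data, for which $\Sigma_j$ is singular.

Fix $\kappa\in(2,3]$ such that the true $\nu$ exceeds $(2\kappa-1)v_2$.
This is always possible, and $\kappa=3$ is allowed in the normal, Poisson and binomial cases.
Assumption \ref{as:nef} has two routine consequences, which are checked in \ref{app:reg}:
\begin{itemize}
\item[(R1)] $\tau_j$, $W_j$, $mU^{-1}$ and their derivatives of any fixed order are bounded on $K$, uniformly in $j$ and $m$;
\item[(R2)] $\sup_jE|y_j|^{2\kappa}<\infty$.
\end{itemize}

A convention is required to define $\heta$, because $s$ may have no root.
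This happens in the balanced normal model whenever the sample variance is below the sampling variance.
We take $\heta$ to be a measurably chosen root in $K$ if there is one, and an arbitrary point of $K$ otherwise.
Among several roots we take the consistent one, namely one nearest to $\eta$.
\ref{app:reg} gives a selection rule using only the data for which all the results hold, and shows that truncation can replace the restriction to $K$.

\subsection{Evaluation of the conditional MSE}

For a smooth function $f$ of the parameter, let $\|f\|$ be the largest absolute value on $K$ of $f$ and its partial derivatives up to order three.
Write $\Delta f=\tr(U^{-1}\nabla^2f)$, applied entrywise to vectors, and define
\begin{equation}
b_i(\eta)=U^{-1}\Bigl\{W_i(z_i-\tau_i)-\frac12\sum_jW_j\Delta\tau_j\Bigr\},
\qquad w_i=\frac{1+y_i^2}{m}.
\label{b}
\end{equation}
By (R1), $b_i=O(w_i)$ and $\Delta f=O(\|f\|/m)$.
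Here and below, the constants in $O(\cdot)$ do not depend on $m$, $i$, $f$ or the data.
The next lemma is proved in \ref{app:lem}.

\begin{lem}\label{lem}
Under Assumption \ref{as:nef}, every three times continuously differentiable $f$, which may depend on $y_i$, satisfies
$$
E[f(\heta)|y_i]=f(\eta)+\nabla f(\eta)^tb_i(\eta)+\frac12\Delta f(\eta)+O(\|f\|w_i^{\kappa/2}).
$$
\end{lem}

The second-order term of the CMSE is
$$
T_{2i}(\eta)=(\nabla\hxi_i)^tU^{-1}\nabla\hxi_i,\qquad
\nabla\hxi_i=\begin{pmatrix}\nu(n_i+\nu)^{-1}Q(m_i)x_i\\ -n_i(n_i+\nu)^{-2}(y_i-m_i)\end{pmatrix}.
$$
The remainders are measured by $r_i=(1+y_i^2)w_i^{\kappa/2}$.
Since $r_i=O_p(m^{-\kappa/2})=o_p(m^{-1})$, the two theorems below sharpen Theorems 3.1 and 3.2 of SK.

\begin{thm}\label{thm:app}
Under Assumption \ref{as:nef},
$$
\CMSE_i=T_{1i}(\eta)+T_{2i}(\eta)+O(r_i).
$$
\end{thm}

\noindent{\it Proof.}
In (\ref{dec}), apply Lemma \ref{lem} to $f(\cdot)=\{\hxi_i(\cdot)-\hxi_i(\eta)\}^2$.
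At $\eta$ we have $f=0$, $\nabla f=0$ and $\frac12\Delta f=T_{2i}$, and (\ref{post}) gives $\|f\|=O(1+y_i^2)$.
\hfill$\Box$

\medskip
The estimator of the CMSE is
\begin{equation}
\widehat{\CMSE}_i=T_{1i}(\heta)+c_i(\heta),\qquad
c_i=T_{2i}-(\nabla T_{1i})^tb_i-\frac12\Delta T_{1i}.
\label{est}
\end{equation}
This is the estimator (3.13) of SK.
They express $b_i$ differently, and the two expressions are matched at the end of \ref{app:lem}.

\begin{thm}\label{thm:est}
Under Assumption \ref{as:nef},
$$
E[\widehat{\CMSE}_i|y_i]=\CMSE_i+O(r_i).
$$
\end{thm}

\noindent{\it Proof.}
By (\ref{post}) and (R1), $\|T_{1i}\|=O(1+y_i^2)$ and $\|c_i\|=O((1+y_i^2)w_i)$.
Lemma \ref{lem} for $f=T_{1i}$ gives
$$
E[T_{1i}(\heta)|y_i]=T_{1i}(\eta)+T_{2i}(\eta)-c_i(\eta)+O(r_i).
$$
For $f=c_i$, use the lemma if $w_i\le1$ and the trivial bound $2\|c_i\|$ otherwise.
Since $\min(1,w_i)\le w_i^{\kappa/2-1}$, we get
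$$
E[c_i(\heta)|y_i]-c_i(\eta)=O(\|c_i\|\min(1,w_i))=O(r_i).
$$
Add the two displays and use Theorem \ref{thm:app}.
\hfill$\Box$

\medskip
Because $2+\kappa\le2\kappa$, (R2) gives $E[r_i]=O(m^{-\kappa/2})$.
Both theorems can therefore be integrated over $y_i$.

\begin{cor}
Under Assumption \ref{as:nef}, the unconditional MSE and $E[\widehat{\CMSE}_i]$ both equal $E[T_{1i}(\eta)+T_{2i}(\eta)]+O(m^{-\kappa/2})$.
\end{cor}

\subsection{Closed forms and examples}

Only the mean function $\tau_j$ is differentiated twice in (\ref{b}), so $b_i$ can be written out.
Let $U^{\beta\beta}$, $U^{\beta\nu}$ and $U^{\nu\nu}$ be the blocks of $U^{-1}$, and put $\ell_j=x_j^tU^{\beta\beta}x_j$.
Using $\partial m_j/\partial\beta=Q(m_j)x_j$, we find
$b_i=U^{-1}\{D_i^t\Sigma_i^{-1}g_i-\frac12\sum_jD_j^t\Sigma_j^{-1}h_j\}$, where
$$
h_j=L_j\Delta\tau_j=Q\begin{pmatrix}Q'\ell_j\\
\{2Q+\phi_j(Q'^2+2v_2Q)\}\ell_j+2\phi_j'Q'x_j^tU^{\beta\nu}+\phi_j''U^{\nu\nu}\end{pmatrix}.
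$$
Here $Q$ and $Q'$ are evaluated at $m_j$, $\phi_j'=-(1+v_2/n_j)/(\nu-v_2)^2$ and $\phi_j''=-2\phi_j'/(\nu-v_2)$.

\medskip\noindent
{\bf [1] Fay-Herriot model.}
Here $Q=1$, and the random effects have variance $A=1/\nu$.
Lemma \ref{lem} with $f=1/\nu$ gives
$$
E[\widehat A-A|y_i]=\frac{\phi_i^{-2}\{(y_i-m_i)^2-\phi_i\}-\sum_j\phi_j^{-2}\ell_j}{\sum_j\phi_j^{-2}}+O(w_i^{3/2}).
$$
Averaging over $y_i$ recovers the bias of the maximum likelihood estimator found by Datta and Lahiri (2000).

\medskip\noindent
{\bf [2] Poisson-gamma and binomial-beta models.}
These correspond to $Q(x)=x$ and to $Q(x)=x(1-x)$ with $n_j\ge2$.
In both models every $\nu>0$ is allowed, and the remainders in Theorems \ref{thm:app} and \ref{thm:est} are $O_p(m^{-3/2})$.
In the binomial-beta model they are $O(m^{-3/2})$ uniformly in $y_i$.

\section{Concluding Remarks}
\label{sec:con}

The approximation of the CMSE and the unbiasedness of its estimator are both instances of Lemma \ref{lem}.
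The proof of the lemma uses only independence, the form (\ref{reg}), the bound $|z_j|=O(1+y_j^2)$, (R1) and (R2).
The NEF-QVF structure serves to verify these conditions and to supply closed forms.
The cancellation in the bias relies on the optimal weights $J_j^tV_j^{-1}$, and other weights will in general contribute their derivatives to it.

\appendix

\section{Proof of Lemma \ref{lem}}
\label{app:lem}

We may assume that $\|f\|=1$.
We may also assume that $w_i\le1$, since otherwise every term in the lemma is $O(w_i)=O(w_i^{\kappa/2})$.
Functions without an argument are evaluated at the true $\eta$, and $\dot F[d]$ and $\ddot F[d]$ denote the first and second derivatives of $F$ at $\eta$ in the direction $d$.
Put
$$
e_j=z_j-\tau_j,\qquad u=U^{-1}\sum_jW_je_j,
$$
so that $u$ is the generalized least squares coefficient of the $e_j$ on the $J_j$.
All errors will be bounded in terms of
$$
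\rho=|u|+\sum_{\partial}\Bigl|\frac1m\sum_j(\partial W_j)e_j\Bigr|+\Bigl|\frac1m\sum_j(|e_j|-E|e_j|)\Bigr|,
$$
where $\partial$ runs over the partial derivatives of orders one and two.

For independent centered $X_1,\ldots,X_m$, the Marcinkiewicz-Zygmund inequality (Chow and Teicher, 1997, Section 10.3) and H\"older's inequality give $E|\sum_jX_j|^\kappa\le C_\kappa m^{\kappa/2-1}\sum_jE|X_j|^\kappa$.
Apply this to the summands with $j\ne i$ in $\rho$, using (R1) and (R2).
The summands with $j=i$ contribute $O(w_i)$ to $\rho$, so
\begin{equation}
E[\rho^\kappa|y_i]=O(m^{-\kappa/2}+w_i^\kappa)=O(w_i^{\kappa/2}).
\label{rho}
\end{equation}

\medskip\noindent
{\bf [Expansion]}
Let $\rho\le1$, so that $\sum_j|e_j|=O(m)$, and let $\eta+d$ lie in a fixed ball in $K$ centered at $\eta$.
By Taylor's theorem and (R1),
\begin{align*}
\sum_jW_j(\eta+d)e_j&=Uu+\sum_j\dot W_j[d]e_j+O(m\rho|d|^2+m|d|^3),\\
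\sum_jW_j(\eta+d)\{\tau_j(\eta+d)-\tau_j\}&=Ud+\sum_j\Bigl\{\dot W_j[d]J_jd+\frac12W_j\ddot\tau_j[d]\Bigr\}+O(m|d|^3).
\end{align*}
The difference of the left sides is $s(\eta+d)$. Therefore
\begin{equation}
d+U^{-1}s(\eta+d)=u+\Gamma(d)+O(\rho|d|^2+|d|^3),
\label{fix}
\end{equation}
where
$$
\Gamma(d)=U^{-1}\sum_j\Bigl\{\dot W_j[d](e_j-J_jd)-\frac12W_j\ddot\tau_j[d]\Bigr\}.
$$
For every sample, $\Gamma$ is a linear map with coefficients $O(\rho)$ plus a quadratic map with coefficients $O(1)$.

On the ball $|d|\le2\rho$, the right side of (\ref{fix}) is thus $u+O(\rho^2)$, and $|u|\le\rho$.
Hence there is a constant $\varepsilon>0$ such that, when $\rho\le\varepsilon$, the left side maps this ball continuously into itself.
By Brouwer's theorem it has a fixed point, that is, $s$ has a root within $2\rho$ of $\eta$.
Consequently $\heta$ is a root and $\widehat d=\heta-\eta=O(\rho)$.
Putting $d=\widehat d$ in (\ref{fix}) gives $\widehat d=u+O(\rho^2)$.
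Then $\Gamma(\widehat d)=\Gamma(u)+O(\rho^3)$, and so $\widehat d=u+\Gamma(u)+O(\rho^3)$.
Since $\kappa\le3$, expanding $f$ yields
\begin{equation}
f(\heta)=f+(\nabla f)^t\{u+\Gamma(u)\}+\frac12\ddot f[u]+O(\rho^\kappa).
\label{path}
\end{equation}
When $\rho>\varepsilon$, each explicit term in (\ref{path}) is $O(1+\rho^2)=O(\rho^\kappa)$.
Thus (\ref{path}) holds for every sample.

\medskip\noindent
{\bf [Expectation]}
First take unconditional expectations.
Since $V_jW_j^t=J_j$, we have $E[uu^t]=U^{-1}$ and
$$
E[(e_j-J_ju)u^t]=V_jW_j^tU^{-1}-J_jU^{-1}=0.
$$
The matrix $\dot W_j[u]$ is linear in $u$ with nonrandom coefficients, so $\dot W_j[u](e_j-J_ju)$ has mean zero.
It follows that
\begin{equation}
E[\Gamma(u)]=-\frac12U^{-1}\sum_jW_j\Delta\tau_j,\qquad E\bigl[\ddot f[u]\bigr]=\Delta f,
\label{mean}
\end{equation}
where $f$ is held fixed.

Now condition on $y_i$.
Clearly $E[u|y_i]=U^{-1}W_ie_i$.
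Each entry of $\Gamma(u)$, and also $\ddot f[u]$, has the form $\sum_{j,k}e_j^tC_{jk}e_k$ with nonrandom $C_{jk}=O(m^{-2})$.
The terms with $j\ne k$ have mean zero with or without conditioning.
Conditioning therefore changes only the mean of the term $j=k=i$, and it does so by $O(w_i^2)=O(w_i^{\kappa/2})$.
Taking $E[\,\cdot\,|y_i]$ in (\ref{path}) and using (\ref{rho}) and (\ref{mean}) proves the lemma.
\hfill$\Box$

\medskip\noindent
{\it Agreement with the bias term of SK.}
In place of $-\frac12\sum_jW_j\Delta\tau_j$ in (\ref{b}), SK have $a_1+\frac12a_2$, defined by $a_1=E[\dot s[u]]$ and $a_2=E[\Delta s]$.
Differentiating (\ref{reg}) and using $E[u]=0$ and $E[uu^t]=U^{-1}$, we get
$$
a_1=E\sum_j\dot W_j[u]e_j,\qquad
a_2=-E\sum_j\{2\dot W_j[u]J_ju+W_j\ddot\tau_j[u]\}.
$$
Hence $a_1+\frac12a_2=UE[\Gamma(u)]$, and the two forms agree by (\ref{mean}).
We use these defining expectations because the expanded formula (A.4) in SK has a sign error: it substitutes $D_j$ for $E[\partial g_j/\partial\eta^t]=-D_j$.

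\section{Regularity conditions and choice of the root}
\label{app:reg}

\noindent
{\bf [Verification of (R1)]}
On $K$, the pairs $(m_j,\nu)$ range over a compact set on which $Q(m_j)>0$.
The moments of $\xi_j$ and $y_j$ up to order four are polynomials in $m_j$, $1/n_j$ and $(\nu-kv_2)^{-1}$, $k=1,2,3$ (Morris, 1982, 1983).
It therefore suffices to bound $\det V_j=\det\Sigma_j$ and $U/m$ from below.
Since $V_j\ge\Cov(E[z_j|\xi_j])$ and $E[z_j|\xi_j]=(\xi_j,\xi_j^2+Q(\xi_j)/n_j)^t$,
$$
\det V_j\ge(1+v_2/n_j)^2\det\Cov\{(\xi_j,\xi_j^2)^t\}.
$$
The last determinant is continuous in $(m_j,\nu)$, and it is positive because $\xi_j$ has a density.
Hence it is bounded away from zero.
Next, for $d=(d_1^t,d_2)^t$,
$$
D_jd=Q(m_j)\bigl(x_j^td_1,\ \phi_jQ'(m_j)x_j^td_1+\phi_j'd_2\bigr)^t.
$$
Thus $d^tD_j^t\Sigma_j^{-1}D_jd\ge c\{(x_j^td_1)^2+d_2^2\}$ for some $c>0$, and summing over $j$ bounds $U/m$ from below.

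\medskip\noindent
{\bf [Verification of (R2)]}
The moment $E[y_j^6|\xi_j]$ is a polynomial in $\xi_j$ of degree at most six with bounded coefficients (Morris, 1982).
Jensen's inequality gives $E[|y_j|^{2\kappa}|\xi_j]=O(1+|\xi_j|^{2\kappa})$.
If $v_2\le0$, then up to an affine map $\xi_j$ is normal, gamma or beta with parameters in a compact set, and all its moments are bounded.
If $v_2>0$, its density is proportional to $Q(\xi)^{-1}\exp\{\nu\int^\xi(m_j-x)Q(x)^{-1}dx\}$, whose tails are $O(|\xi|^{-2-\nu/v_2})$ uniformly in $j$.
The moment of order $2\kappa$ is then bounded because $(2\kappa-1)v_2<\nu$.

\medskip\noindent
{\bf [Selecting the root from the data]}
Let $\widehat G=m^{-1}\sum_j(y_jx_j^t,y_j^2)^t$ have mean $G(\eta)$, and let $\widetilde\eta$ minimize $|\widehat G-G(\cdot)|$ over $K$.
The first block of $G$ depends only on $\beta$, and its Jacobian $m^{-1}\sum_jQ(m_j)x_jx_j^t$ is uniformly positive definite on the convex hull of $K$.
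The last entry is Lipschitz in $\beta$, and its derivative in $\nu$ is negative and bounded away from zero.
Therefore
$$
|\widetilde\eta-\eta|\le C|G(\widetilde\eta)-G(\eta)|\le2C|\widehat G-G(\eta)|.
$$
Add $|\widehat G-G(\eta)|$ to $\rho$, which preserves (\ref{rho}), and let $\heta$ be a root in $K$ nearest to $\widetilde\eta$.
Whenever $s$ has a root within $2\rho$ of $\eta$, the triangle inequality gives $\heta-\eta=O(\rho)$.
This is the only property of the selection used in \ref{app:lem}.

\medskip\noindent
{\bf [Truncation in place of $K$]}
Alternatively, take the consistent root in the whole parameter space, and truncate the predictor and the CMSE estimate at $\pm\log m$, in the spirit of Das, Jiang and Rao (2004).
For each $y_i$ and large $m$, nothing changes on $\{\rho\le\varepsilon\}$.
By (\ref{rho}) and Markov's inequality, the complement contributes $O_p(m^{-\kappa/2}\log^2m)$ to the conditional expectations.
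Theorems \ref{thm:app} and \ref{thm:est} then hold with remainder $o_p(m^{-1})$, and $K$ need not be known.

\end{document}
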